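# The Computational Price of EFx under Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Nash welfare a polynomial-time procedure must give up to allocate indivisible goods to budget-constrained agents in a way that is envy-free up to any good (EFx). Valuations are additive, and goods may be left unallocated. EFx allocations with half of the maximum Nash welfare are known to exist. We show that, under the short integer solution (SIS) assumption of lattice cryptography, no polynomial-time procedure finds EFx allocations with any constant fraction of it. We then give procedures that match our impossibility results. With $k$ distinct budgets, any budget-feasible allocation can be made EFx while keeping a $1/(k+7)$ fraction of its Nash welfare, whereas keeping $1/k+\varepsilon$ is intractable under SIS. For a fixed number $n$ of agents, the best fraction achievable in polynomial time is $\Theta(\log n/n)$ under the same assumption.

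## 1 Introduction

Much of the work on dividing indivisible goods asks whether fairness can be had without wasting value. A demanding notion of fairness is *envy-freeness up to any good* (EFx) [7], and a standard measure of efficiency is the Nash social welfare (NSW), the geometric mean of the agents' values. For additive valuations, Caragiannis et al. [6] showed that donating some goods reconciles the two at the cost of a factor of 2, and that a constant factor can also be achieved in polynomial time.

Wu et al. [18] introduced the setting in which every good has a cost and every agent has a budget. Garbea et al. [9] gave EFx procedures with a constant approximation of the NSW for two and three such agents. Their main open problem was whether a constant is achievable for any number $n$ of agents. They outlined an approach to an $O(n)$ approximation and asked whether it can be beaten.

Existence has since been settled. The theorem of Barman and Suzuki [3] for subadditive valuations implies that some budget-feasible EFx allocation has half of the maximum NSW. Lim and Teh [14] gave a polynomial-time procedure with a constant approximation, provided that EFx is relaxed by a factor $1-\eta$. These results suggest that exact EFx with a constant approximation should be tractable too. Under a standard cryptographic assumption, we show that it is not.

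**Our Results.** We determine how much efficiency must be lost when exact EFx is required in polynomial time. Our procedures are unconditional. Our impossibility results use the SIS assumption, which follows from the worst-case hardness of approximating lattice problems within polynomial factors.

In Section 3 we show that no polynomial-time EFx procedure guarantees a $1/k+\varepsilon$ fraction of the maximum NSW with $k$ distinct budgets, or a $3\ln n/n$ fraction with $n$ agents. This holds even if the procedure is handed a maximum NSW allocation. The obstacle to proving such a bound is that a procedure may discard most of the goods, and with them any hard instance that we plant. We therefore use random costs, for which *every* large set of goods contains a nearly perfect knapsack solution although none can be found. For the stronger fairness notions studied in [2, 14], we rule out a constant approximation already for two agents with identical valuations.

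In Section 4 we give a polynomial-time procedure that makes any budget-feasible allocation EFx and keeps a $1/(k+7)$ fraction of its NSW. The optimal loss factor for this task is thus between $k$ and $k+7$. When no allocation is supplied, it is $\Theta(k)$.

In Section 5 we show that for every fixed $n$, an $\Omega(\log n/n)$ fraction is achievable in polynomial time, with an exponent that depends on $n$. So the linear bound discussed in [9] can be beaten by a logarithmic factor and, under SIS, by no more.

**Additional related work.** Barman et al. [2] and Hu et al. [11] showed that versions of EFx are NP-hard to achieve when they must also hold toward the set of unallocated goods. That set can be fixed by the reduction, and we impose no requirement on it. As in [11], we use a negligible good to turn an EFx constraint into an exact knapsack comparison. Closest to our impossibility results is Theorem 4.2 of Lim and Teh [14], where the hard comparison also lies in a bundle chosen by the procedure. It concerns a different fairness notion, uses agent-specific costs and polynomially many agents, and keeps a requirement on the unallocated goods.

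The cryptographic use of random subset sum goes back to Impagliazzo and Naor [13]. Reductions from lattice problems to such one-dimensional problems are known [5, 17], and Lemma 1 is a variant of them. The density of random subset sums was studied by Lueker [15] and, with Fourier methods, by Borgs et al. [4]. We need it for all large subsets at once. Our procedures borrow the trimming of contested bundles from [6, 8], set-aside goods from [9], and the idea of counting the pieces taken from each bundle from [3].

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m$ goods. Good $g$ has a cost $c(g)>0$. Agent $i$ has a budget $B_i$ and values $v_i(g)\ge0$. Costs and values are additive, and all numbers are rationals written in binary. A set $S$ is *budget-feasible* for $i$ if $c(S)\le B_i$, and $v_i^{\max}(X)$ is her largest value for a budget-feasible subset of $X$.

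Assuming positive costs loses no generality. After scaling costs and budgets to integers, we can give each free good cost $1/(2m)$ and add $1/2$ to each budget without changing the feasible sets.

An allocation $\mathbf X=(X_1,\dots,X_n)$ consists of disjoint bundles, which need not cover $M$. All allocations in this paper are budget-feasible, meaning that $c(X_i)\le B_i$ for all $i$. Let
$$v_i^-(X)=\max\{v_i(S\setminus\{g\}) : g\in S\subseteq X,\ c(S)\le B_i\},$$
with $v_i^-(X)=0$ if there is no such pair $(S,g)$. This function is monotone in $X$ and vanishes on singletons. The next two definitions are those of [9].

**Definition 1 (EFx).** An allocation $\mathbf X$ is *EFx* if $v_i(X_i)\ge v_i^-(X_j)$ for all agents $i\ne j$.

**Definition 2.** Let $\mathrm{NSW}(\mathbf X)=(\prod_i v_i(X_i))^{1/n}$. An allocation is *$\rho$-efficient* if its NSW is at least $\rho$ times the maximum NSW of any allocation.

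We use two known algorithms. The first is the fully polynomial approximation scheme for knapsack [12]. The second computes, for any fixed $\varepsilon>0$, a $1/(12+\varepsilon)$-efficient allocation in polynomial time [14, Theorem 5.4].

In the *SIS problem* with parameters $(d,m',q,\beta)$, we are given a uniformly random matrix $A\in\mathbb Z_q^{d\times m'}$. We must find a nonzero $u\in\mathbb Z^{m'}$ with $Au\equiv0\pmod q$ and $\|u\|_2\le\beta$.

**Assumption 1 (SIS).** Let $m'$, $\beta$ and $q$ be polynomially bounded functions of $d$, with $q$ prime and $q\ge d\beta$. No randomized polynomial-time algorithm solves SIS with probability at least $1/2$ for all large $d$.

If the assumption fails, then the shortest independent vectors problem can be approximated within a polynomial factor on every lattice, in randomized polynomial time [1, 16, 10]. Our impossibility results cover randomized procedures that succeed with probability at least $2/3$.

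## 3 Instances Involving Random Costs

Let $m$ and $t$ be polynomially bounded, efficiently computable integer functions of $d$ with
$$t\le m\qquad\text{and}\qquad t^3\ge d^2m^2.\tag{1}$$
Let $q$ be the smallest prime that is at least $m^3$, and let $w=q^{-d}$. Give each of $m$ goods an independent *size* $x_g$, uniform among the multiples of $w^4$ in $[1,2)$. Write $x(S)=\sum_{g\in S}x_g$. We call a nonempty set $S$ *balanced* if $x(S)$ is within $4w$ of an integer.

Balanced sets are hard to find, yet they cannot be avoided by discarding goods. Both facts are proved in the appendix.

**Lemma 1.** Under Assumption 1, no randomized polynomial-time algorithm, given the sizes, finds a balanced set with probability at least $3/5$ for all large $d$.

**Lemma 2.** With probability $1-o(1)$ as $d\to\infty$, every set $T$ of at least $2t$ goods has a subset $S$ with $t-3w<x(S)<t-w$.

### 3.1 An Impossibility Result for EFx

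Let $n\ge k\ge2$, and set
$$t=d^4k^4n^2,\qquad p=dkt,\qquad m=(n-k+1)kp+k-1.$$
Since $m\le nkp=d^5k^6n^3$, condition (1) holds. Let $\Lambda=2/w$. The instance has two kinds of agents.

- Each agent $j\in\{k,\dots,n\}$ is a *collector*. She owns $p$ *regular* goods on each *level* $s\in\{0,\dots,k-1\}$. A regular good $g$ on level $s$ costs $\Lambda^sx_g$. She values each good that she owns at 1, and her budget is $c(M)$.
- Each agent $s\in\{1,\dots,k-1\}$ is a *tester*, with budget $B_s=\Lambda^st$. She values every regular good $g$ on level $s$ at $x_g$. She also has a *private* good, which costs $B_s$ and is worth $t-1$ to her.

All other values equal $w/m$. The instance has exactly $k$ distinct budgets, and its encoding length is polynomial in $d$ and $n$. Let $\mathbf Y$ give each collector the $kp$ goods that she owns and each tester her private good.

**Lemma 3.** The allocation $\mathbf Y$ maximizes the NSW.

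*Proof.* Consider any allocation $\mathbf X$. Let $\rho_i=v_i(X_i)/v_i(Y_i)$, and let $r_i$ be the number of regular goods in $X_i$. By the AM–GM inequality, it suffices to show that $\sum_i\rho_i\le n$.

Regular goods contribute at most $r_j/(kp)$ to the ratio of collector $j$. A private good contributes at most $1/t$ to it, and we charge this amount to the good's tester.

A tester who holds her private good holds nothing else, so she has ratio 1 and no charge. Any other tester $s$ has value at most $\min\{t,2r_s\}+w$, so her ratio plus her charge is at most
$$\frac{\min\{t,2r_s\}+2}{t-1}.$$
If $r_s\le t/4$, this is at most 1. Otherwise it is at most $1+\frac3{t-1}\le1+\frac1{4dk^2}\le1+\frac{r_s}{kp}$. Therefore $\sum_i\rho_i\le k-1+\sum_ir_i/(kp)\le n$. ∎

**Lemma 4.** Suppose that the event of Lemma 2 holds, and let $\mathbf X$ be EFx. Then either the level-$s$ goods of $X_s$ form a balanced set for some tester $s$, or
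$$\mathrm{NSW}(\mathbf X)\le(1+3/d)\,k^{-1+(k-1)/n}\,\mathrm{NSW}(\mathbf Y).\tag{2}$$

*Proof.* Suppose first that some collector holds at least $2t$ goods of a level $s$, together with a good $g$ of a lower level. By Lemma 2, her level-$s$ goods include a set $S$ with $t-3w<x(S)<t-w$. Then
$$c(S\cup\{g\})<\Lambda^s(t-w)+2\Lambda^{s-1}=B_s,$$
so EFx gives $v_s(X_s)\ge x(S)>t-3w$. In particular, tester $s$ does not hold her private good. Her goods outside level $s$ are thus worth at most $w$, and her level-$s$ goods have total size more than $t-4w$. Her budget bounds this size by $t$, so they form a balanced set.

Otherwise, each collector holds fewer than $2t$ goods on every level except the lowest one that occurs in her bundle. Her value is at most $p+2tk+w\le(1+3/d)p$, compared with $kp$ in $\mathbf Y$. Each tester has value at most $t+w\le(1+3/d)(t-1)$. Multiplying these bounds gives (2). ∎

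We can now prove the main result of this section.

**Theorem 1.** Under Assumption 1, no polynomial-time procedure guarantees a $\rho$-efficient EFx allocation in any of the following cases:

(a) instances with $k$ distinct budgets and $\rho=1/k+\varepsilon$, for any fixed $k\ge2$ and $\varepsilon>0$;

(b) instances with $n$ agents and $\rho=3\ln n/n$, for any fixed $n\ge3$;

(c) arbitrary instances and $\rho=\Omega(m^{-1/18})$.

This holds even if all values are positive and a maximum NSW allocation is part of the input.

*Proof.* In each case we choose parameters for which the factor in (2) is smaller than $\rho$ for large $d$.

- For (a), take $n$ to be a sufficiently large constant.
- For (b), take $k=\lceil n/\ln n\rceil$. Then $k^{(k-1)/n}\le n^{1/\ln n}=e$, so the factor is at most $(1+3/d)\,e\ln n/n$.
- For (c), take $k=d$ and $n=d^2$. Then $m\le d^{17}$ and the factor is $O(1/d)$.

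Given random sizes, build the instance and run the procedure on it together with $\mathbf Y$, which is optimal by Lemma 3. With probability $2/3-o(1)$, the procedure succeeds and the event of Lemma 2 holds. Lemma 4 then lets us read a balanced set off one of the testers' bundles. This contradicts Lemma 1. ∎

### 3.2 Stronger Notions for Two-Agent Instances

Lim and Teh [14] call an allocation *strong FEF1 between agents* if, for all $i\neq j$ with $X_j\ne\emptyset$, some $g\in X_j$ satisfies $v_i(X_i)\ge v_i^{\max}(X_j\setminus\{g\})$. The FEFx notion of [2] asks this for every $g\in X_j$, so the next theorem applies to it as well.

**Theorem 2.** Under Assumption 1, no polynomial-time procedure guarantees an $\Omega(m^{-1/11})$-efficient allocation that is strong FEF1 between agents. This holds even for two agents whose values equal the costs.

*Proof.* Take $m=d^5$ and $t=d^4$, which satisfy (1). Let $v_1(g)=v_2(g)=c(g)=x_g$, $B_1=t$ and $B_2=c(M)$. Filling the first budget greedily and giving the rest to agent 2 yields a product of values of at least $(t-2)(m-t)$. If $|X_2|\le2t$, the product is at most $4t^2$, so $\mathbf X$ is only $O(m^{-1/10})$-efficient.

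For large $d$, the procedure must therefore return $|X_2|>2t$. On the event of Lemma 2, we then have $v_1^{\max}(X_2\setminus\{g\})>t-3w$ for every $g$. Fairness forces $t-3w<x(X_1)\le t$, so $X_1$ is balanced. This contradicts Lemma 1. ∎

## 4 EFx Allocations for Instances with $k$ Budgets

The hard instances rely on bundles that mix very different costs. Our procedure cuts the input bundles into *piles* that avoid such mixtures, and then lets the agents compete for the piles. We describe the two steps in enough generality to reuse them in Section 5.

### 4.1 The Pre-Processing Step: Procedure 1

An agent cannot know how many of her piles will be taken by others, so she prepares piles of geometrically decreasing target value.

> **Procedure 1 (Split)**
>
> **Input:** an agent $i$, and a set $Y$ that is budget-feasible for her, has $v_i(Y)>0$, and is partitioned into $k$ classes.
>
> 1. Set aside her most valuable good $s_i\in Y$, and let $R\gets Y\setminus\{s_i\}$.
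> 2. Let $\tau_\ell=\frac{v_i(Y)}{k+3}\left(\frac{k+1}{k+3}\right)^{\ell}$ for $\ell\ge0$.
> 3. For $\ell=0,1,\dots$, as long as $\tau_\ell>v_i(s_i)$: choose the class with the largest value in $R$, and move its goods from $R$ to a new pile $P_\ell$, one at a time, until $v_i(P_\ell)\ge\tau_\ell$.

**Lemma 5.** Procedure 1 is well defined and runs in polynomial time. If any $a$ of its piles are removed, then $s_i$ or one of the remaining piles is worth at least $\tau_a$ to agent $i$.

*Proof.* We claim that $v_i(R)\ge(k+3)\tau_\ell-v_i(s_i)$ before round $\ell$. This is an equality for $\ell=0$. If round $\ell$ is executed, the claim gives $v_i(R)>k\tau_\ell$, so the chosen class has enough value. The new pile is worth less than $\tau_\ell+v_i(s_i)<2\tau_\ell$. Since $(k+1)\tau_\ell=(k+3)\tau_{\ell+1}$, the claim is preserved. The piles are nonempty and disjoint, so there are at most $m$ rounds.

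After $a$ piles are removed, there is an $\ell\le a$ such that $P_\ell$ either remains or was never created. In the first case $v_i(P_\ell)\ge\tau_\ell$, and in the second $v_i(s_i)\ge\tau_\ell$. ∎

### 4.2 The Claiming Step: Procedure 2

The second step receives distinct set-aside goods $s_1,\dots,s_n$ and disjoint piles that contain none of them. Each pile comes with a list of its subsets, called *offers*. In this section, the only offer of a pile is the pile itself.

Each agent also has a rule $\mathrm{Take}_i(X)$. It returns a subset of $X$ that is budget-feasible for her, and it returns $X$ itself if $c(X)\le B_i$. For nonempty $X$, let $\mathrm{Trim}_i(X)$ be $X$ without her least valuable good if $c(X)\le B_i$, and $\mathrm{Take}_i(X)$ otherwise. In both cases it is a budget-feasible proper subset of $X$.

> **Procedure 2 (Claim)**
>
> Initially all agents are *waiting*, all bundles are empty, and all piles are *unclaimed*.
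>
> While some agent $i$ is waiting, she stops waiting and receives as $X_i$ her most valuable option among the following:
>
> 1. the set $\{s_i\}$;
> 2. $\mathrm{Take}_i(O)$ for an offer $O$ of an unclaimed pile, which then becomes claimed;
> 3. $\mathrm{Trim}_i(X_j)$ for a bundle with $|X_j|\ge2$, in which case $X_j\gets\emptyset$ and $j$ becomes waiting.

Define the *safe value* $f_i$ as the largest $f$ such that $n$ different piles each have an offer that is budget-feasible for $i$ and worth at least $f$ to her. If there are no such piles, let $f_i=0$.

**Lemma 6.** Procedure 2 ends after at most $n+m$ iterations and claims at most $n$ piles. Each agent values her final bundle at least as much as her set-aside good, and at least as much as every offer of an unclaimed pile that is budget-feasible for her. The output is EFx provided that
$$v_i^-(X)\le\max\{v_i(\mathrm{Take}_i(X)),\,f_i\}\tag{3}$$
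for every agent $i$ and every subset $X$ of an offer.

*Proof.* Options 1 and 2 reduce the number of waiting agents. Option 3 keeps this number unchanged and discards at least one good for good. This gives both counts. It also shows that at most $n-1$ piles are claimed while anyone is waiting, so every choice of agent $i$ is worth at least $f_i$. The value guarantee holds because a pile that is unclaimed at the end was available at her last choice.

For EFx, we maintain that every non-waiting agent $i$ has $v_i(X_i)\ge v_i^-(X)$ whenever $X$ is another agent's bundle or an offer of an unclaimed pile.

Consider the moment when $i$ chooses. For offers, the inequality follows from (3). For bundles with at most one good it is trivial. Any larger bundle $X$ is a subset of an offer. If $c(X)\le B_i$, then $v_i(\mathrm{Trim}_i(X))=v_i^-(X)$. Otherwise $\mathrm{Trim}_i(X)=\mathrm{Take}_i(X)$ and (3) applies.

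As long as $i$ keeps her bundle, each new bundle is a singleton or a subset of a set for which the inequality already holds. Monotonicity of $v_i^-$ completes the proof. ∎

### 4.3 Choosing the Classes

Call a set $X$ *simple* if, for every agent $i$, either $c(X)\le B_i$ or every good of $X$ costs more than $B_i/m$. Subsets of simple sets are simple. In such a set, the good removed in an EFx comparison frees enough budget to absorb rounding errors.

**Lemma 7.** There is a polynomial-time rule $\mathrm{Take}_i$ such that $v_i(\mathrm{Take}_i(X))\ge v_i^-(X)$ for every simple set $X$.

*Proof.* If $c(X)\le B_i$, return $X$. If $B_i=0$, return $\emptyset$. Otherwise round each cost up to a multiple of $B_i/m^2$, and use dynamic programming to find a most valuable subset of $X$ with rounded cost at most $B_i$. This subset is budget-feasible. If $g\in S\subseteq X$ and $c(S)\le B_i$, then the rounded cost of $S\setminus\{g\}$ is at most $B_i-c(g)+B_i/m\le B_i$. Hence the returned set is worth at least $v_i(S\setminus\{g\})$. ∎

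**Theorem 3.** Given an instance with $k$ distinct budgets and any allocation $\mathbf Y$, one can compute in polynomial time an EFx allocation $\mathbf X$ with
$$\mathrm{NSW}(\mathbf X)\ge\frac{\mathrm{NSW}(\mathbf Y)}{k+7}.$$
Without $\mathbf Y$, one can compute a $\frac1{13(k+7)}$-efficient EFx allocation in polynomial time.

*Proof.* If $\mathrm{NSW}(\mathbf Y)=0$, return empty bundles. Otherwise let $b_1<\dots<b_k$ be the budgets. Define the class of a good as the number of thresholds $b_1/m,\dots,b_{k-1}/m$ that its cost exceeds. There are $k$ classes. Run Procedure 1 on each $Y_i$, and then Procedure 2 with the rule of Lemma 7.

Every pile is simple. It costs at most $b_k$ because it lies in an input bundle. For $\ell<k$, either all of its goods cost more than $b_\ell/m$, or none does and its total cost is at most $b_\ell$. By Lemmas 6 and 7, the output is EFx.

Let $a_i$ be the number of claimed piles that came from $Y_i$, so that $\sum_ia_i\le n$. Lemmas 5 and 6 give
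$$v_i(X_i)\ge\frac{v_i(Y_i)}{k+3}\left(\frac{k+1}{k+3}\right)^{a_i}.$$
Hence $\mathrm{NSW}(\mathbf X)/\mathrm{NSW}(\mathbf Y)\ge(k+1)/(k+3)^2\ge1/(k+7)$. For the last statement, let $\mathbf Y$ be the output of the algorithm of [14]. ∎

The widely separated budgets of Section 3 are necessary for hardness. Suppose that all budgets lie in $[b,Rb]$. Use the single threshold $b/m$, and let agent $i$ round costs to multiples of $B_i/(Rm^2)$. The same proof, with two classes, keeps $1/9$ of the NSW in time polynomial in the input and $R$.

## 5 EFx Allocations for $n$-Agent Instances

Theorem 3 loses a factor $O(n)$, while Theorem 1 forces only $\Omega(n/\log n)$. The gap arises because the testers in Section 3 lose nothing themselves. We now show that this is unavoidable.

An agent who loses a lot has her value spread over many scales of cost, so she owns valuable goods that are very cheap for her. Adding a few of them to an approximate knapsack solution lets her beat the exact one. She then no longer prevents the others from mixing scales. The main difficulty is that the enlarged bundles must not create new hard comparisons for anyone else.

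Throughout this section, $n$ is fixed and larger than a suitable absolute constant. We are given an allocation $\mathbf Y$, with values scaled so that $v_i(Y_i)=1$, and $B_1\le\dots\le B_n$. We use the constants
$$W=\lceil\sqrt n\,\rceil,\qquad C=\lceil n^{1/4}\rceil,\qquad\delta_i=n^{-9i},\qquad h=n^{9n+6}.$$

### 5.1 Zones and Easy Comparisons

Divide the agents into consecutive groups, starting a new group whenever $B_{i+1}>m^2B_i$. If the budgets of a group range from $b$ to $b'$, the *zone* of its agents is the set of goods with cost in $(b/m,\,b']$. We call $b/m$ the *floor* of the zone. With $D=m^{2n}$, the following facts are immediate.

- **(Z1)** Two costs in the same zone differ by a factor of at most $D$.
- **(Z2)** A good outside the zone of agent $i$ costs either more than $B_i$ or at most $B_i/m$.
- **(Z3)** The total cost of all goods in the zones below a given zone is less than its floor.

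In this section, the *classes* are the zones and the set of all other goods, which we call the *gap*. There are at most $n+1$ classes. We also divide the zones into at most $W$ *windows*, each consisting of at most $W$ consecutive zones. An agent's window is the one containing her zone.

Consider a comparison $(S,g)$ of agent $i$ in a set $X$, meaning that $g\in S\subseteq X$ and $c(S)\le B_i$. Call it *easy* if one of the following holds:

- **(E1)** the goods of $X$ that cost at most $B_i$ have total cost at most $B_i$;
- **(E2)** at most $h$ goods of $S$ cost more than $D\,c(g)$.

By (Z2), condition (E1) holds whenever $X$ has no good in the zone of $i$.

**Lemma 8.** For fixed $n$, there is a polynomial-time rule $\mathrm{Take}_i$ such that $v_i(\mathrm{Take}_i(X))\ge v_i(S\setminus\{g\})$ for every easy comparison $(S,g)$ of agent $i$ in $X$.

*Proof.* If (E1) holds, return all goods of $X$ that cost at most $B_i$. Otherwise enumerate every $g\in X$ and every budget-feasible set $E\subseteq X$ of at most $h$ goods that each cost more than $Dc(g)$. Round the costs that are at most $Dc(g)$ up to multiples of $c(g)/m$. Among these goods, find a most valuable set of rounded cost at most $B_i-c(E)$, and add it to $E$. The dynamic program has $O(Dm^2)$ cost values. Return the best set found.

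If $(S,g)$ satisfies (E2), consider the iteration in which $E$ consists of the expensive goods of $S$. Rounding adds at most $c(g)$ to the cost of $S\setminus(E\cup\{g\})$, so this set is a candidate in that iteration. ∎

### 5.2 Building the Piles: Procedure 3

Every agent first receives a *home set*, in which all comparisons are easy. Agents with a poor home set then prepare cheap *boosters*, which they use to raise their safe values.

> **Procedure 3 (Piles for a fixed number of agents)**
>
> 1. For each $i$, take the $h$ most valuable goods of $Y_i$, or all of them if there are fewer. If they are worth at least $1/2$, they form her home set $H_i$, and $G_i=\emptyset$. Otherwise $G_i$ is the rest of $Y_i$. Let $G=\bigcup_iG_i$. The *weight* of a good $g\in G_i$ is $v_i(g)$, which is at most $1/h$.
> 2. Each agent $i$ without a home set, in turn, finds a budget-feasible $Q\subseteq G$ with $v_i(Q)\ge v_i^{\max}(G)/2$. If $v_i(Q)\ge n^5$, she takes as $H_i$ a subset of $Q$ that lies in one class, is worth at least 1 to her, and has weight at most $n^{-2}$. These goods are removed from $G$ and from the sets $G_j$.
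> 3. Each remaining agent takes as $H_i$ her most valuable intersection of $G_i$ with a class. An agent is *content* if $v_i(H_i)\ge1/(20W)$ and *needy* otherwise. Every agent runs Procedure 1 on her home set with $k=1$. Each resulting *home pile* is its own only offer.
> 4. Each needy agent $j$ picks a zone in a window below her own, other than the class of $H_j$. In it she picks $n$ disjoint subsets of $G_j$, her *boosters*. Each must be worth at least $\delta_j$ to her, and at most $\delta_i/4$ to every needy agent $i<j$ of her window.
> 5. Let $r$ be the number of content agents, and let $L=20\max\{r,\lceil n/\ln n\rceil\}$. A zone is *quiet* if all of its agents are needy. A needy agent $i$ is *diffuse* if $v_i(H_i)<1/L$. In each quiet zone other than her home class and her booster zone, a diffuse agent $i$ divides her goods of $G_i$ into $C$ parts, each worth at most $2/(LC)$ to her. For each window and each $\ell\le C$, the union of her $\ell$-th parts in that window forms a *long pile*. The *core* of a long pile is initially the whole pile.
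> 6. Each needy agent $j$, in increasing order of index, does the following. Let $\gamma$ be the floor of the lowest zone of her window.
>    - For each long pile $P$ of that window, she finds a subset $S_j(P)$ of its current core with cost at most $B_j-\gamma$ and value within $\delta_j/4$ of the best such subset.
>    - She *marks* the $n$ of these piles with the largest $v_j(S_j(P))$, or all of them if there are fewer.
>    - To each marked pile $P$ she attaches a different booster $F$ and adds the *boosted offer* $S_j(P)\cup F$. She then deletes the goods of her own zone from its core.
> 7. The final core of each long pile is added to its offers.

Boosters become part of a pile but never of its core. Offers of the same pile may overlap, while different piles are disjoint.

**Lemma 9.** For fixed $n$, Procedure 3 can be carried out in polynomial time. Each boosted offer is budget-feasible for the agent who created it. The initial cores of each diffuse agent are worth at least $0.3$ to her in total.

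*Proof.* Consider Step 2 when $v_i(Q)\ge n^5$. If one good of $Q$ is worth at least 1 to $i$, she takes it. Otherwise some class of $Q$ is worth at least $n^5/(n+1)\ge2n^3$, and we can greedily cut from it $n^3$ disjoint sets with values in $[1,2)$. The total weight of $G$ is at most $n$, so one of these sets has weight at most $n^{-2}$.

Step 2 therefore removes weight at most $1/n$. Every agent who obtains her home set in Step 3, and in particular every needy agent, satisfies
$$v_i(G_i)\ge0.4,\qquad v_i(H_i)\ge\frac{0.4}{n+1},\qquad v_i^{\max}(G)<2n^5.\tag{4}$$

Now let $j$ be needy. Each class of $G_j$ is worth less than $1/(20W)$ to her, and $G_j$ has no good in a zone above hers. Her own window, her home class and the gap together account for at most $(W+2)/(20W)\le0.1$. So some zone eligible in Step 4 carries value at least $0.3/n$. Since $1/h\le\delta_j$, we can cut from it at least $1/(8n\delta_j)\ge2n$ disjoint sets with values in $[\delta_j,2\delta_j)$.

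By (Z3), every needy agent of her window can afford the union of these sets, and by (4) values it below $2n^5$. Summed over those agents, the average value of a set is thus at most $16n^7\delta_j$. At least half of the sets have summed value at most $32n^7\delta_j$, which is at most $\delta_i/4$ for every $i<j$. Any $n$ of them can serve as boosters.

A diffuse agent values each class of $G_i$ below $1/L$. Greedy division gives parts of value at most $1/(LC)+1/h\le2/(LC)$. She omits at most $r+3$ classes, which are worth at most $(r+3)/L\le0.1$, so her cores are worth at least $0.3$.

By (4), the accuracy in Step 6 is achieved by the knapsack scheme with relative error $\delta_j/(8n^5)$. Finally, a booster costs less than $\gamma$ by (Z3), so boosted offers are budget-feasible for their creators. ∎

### 5.3 Fairness and Efficiency

Let $\mathbf X$ be the output of Procedure 2 on these piles, with the rule of Lemma 8.

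**Lemma 10.** The allocation $\mathbf X$ is EFx.

*Proof.* Let $X$ be a subset of an offer $O$, and let $(S,g)$ be a comparison of agent $i$ in $X$. By Lemmas 6 and 8, it suffices to show that the comparison is easy or that $v_i(S)\le f_i$.

A home pile has at most $h$ goods, lies in one zone, or lies in the gap. In the first two cases (E2) holds, and in the third (E1) holds.

So let $O$ be an offer of a long pile $P$. Write $O=Q\cup F$, where either $Q$ is the final core and $F=\emptyset$, or $Q=S_j(P)$ and $F$ is a booster of agent $j$. The comparison is easy in each of the following cases.

- $O$ is a boosted offer of an agent $j\le i$. Then $c(O)\le B_j\le B_i$, so (E1) holds.
- $|S\cap Q|\le h$. The booster lies in a single zone below $Q$, so none of its goods costs more than $Dc(g)$, and (E2) holds. This covers the case where the window of $i$ is below that of $P$, since then $S\cap Q=\emptyset$.
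- The window of $i$ is not below that of $P$, and $Q$ has no good in her zone. Then neither does $O$, so (E1) holds.

In the remaining case, $|S\cap Q|>h$ and $Q$ meets the zone of $i$. This zone is therefore quiet, so $i$ is needy and $P$ lies in her window. Moreover, $Q$ was taken from the core after her turn in Step 6. As $Q$ still meets her zone, she did not mark $P$. She thus marked $n$ other piles that she ranked at least as high, and their boosted offers give
$$f_i\ge v_i(S_i(P))+\delta_i.$$

Remove her least valuable good from $S\cap Q$. By (4), it is worth at most $2n^5/h\le\delta_i/4$. It costs more than $\gamma$, so what remains costs at most $B_i-\gamma$. This remainder was in the core at her turn, so it is worth at most $v_i(S_i(P))+\delta_i/4$. Finally, $v_i(F)\le\delta_i/4$ by Step 4. Altogether $v_i(S)\le v_i(S_i(P))+3\delta_i/4\le f_i$. ∎

**Lemma 11.** The allocation $\mathbf X$ satisfies $\mathrm{NSW}(\mathbf X)\ge\ln n/(960n)$.

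*Proof.* Call a diffuse agent *unlucky* if $v_i(X_i)<1/L$. We first show that few agents are unlucky.

Step 6 makes at most $n^2$ marks, and each deletes at most one part from a core. The total weight deleted is at most $2n^2/(LC)\le n\ln n/(10C)$. So at most $n\ln n/C$ diffuse agents lose more than $0.1$.

Every other diffuse agent keeps value at least $0.2$ in at most $CW$ cores. Her cores worth less than $1/L$ contribute at most $CW/L\le0.1$, and each core is worth at most $2W/(LC)$. She therefore has at least $LC/(20W)\ge\sqrt n$ cores worth at least $1/L$. These lie in $Y_i$ and are budget-feasible for her, so she is unlucky only if all of their piles are claimed. At most $n$ piles are claimed, so this happens to at most $\sqrt n$ agents. The number of unlucky agents is thus at most $n\ln n/C+\sqrt n\le n/\ln n$.

Let $\lambda_i=1/(20W)$ for content agents, $\lambda_i=1/(nL)$ for unlucky agents, and $\lambda_i=1/L$ for all others. By the definitions and (4), every agent has $v_i(H_i)\ge\lambda_i$ or $v_i(X_i)\ge\lambda_i$. If $a_i$ of her home piles are claimed, Lemmas 5 and 6 give $v_i(X_i)\ge2^{-a_i}\lambda_i/4$. Since $\sum_ia_i\le n$ and $20W/L\le n^{-1/3}$,
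$$\frac1{\mathrm{NSW}(\mathbf X)}\le8\,n^{1/\ln n}\,L\left(\frac{20W}L\right)^{r/n}\le8e\,L\,n^{-r/(3n)}.$$
Put $y=r\ln n/n$. Then $L\le40\max\{y,1\}\,n/\ln n$ and $n^{-r/(3n)}=e^{-y/3}$. The lemma follows from $\max\{y,1\}\,e^{-y/3}\le3/e$. ∎

We can now state the tight bound in terms of the number of agents.

**Theorem 4.** There is an absolute constant $\alpha>0$ such that, for every fixed $n\ge3$, an $(\alpha\ln n/n)$-efficient EFx allocation can be computed in polynomial time. Under Assumption 1, a $(3\ln n/n)$-efficient EFx allocation cannot be guaranteed in polynomial time.

*Proof.* For $n$ below an absolute constant, use Theorem 3. For larger $n$, compute a $1/13$-efficient allocation $\mathbf Y$ using [14]. If its NSW is zero, return empty bundles. Otherwise apply Lemmas 8–11. The second statement is Theorem 1(b). ∎

## 6 Conclusion and Open Problems

Under budget constraints, exact EFx costs at most a factor of 2 in Nash welfare when computation is free. Under the SIS assumption, polynomial time raises this price to $\Theta(k)$ for $k$ distinct budgets, and to $\Theta(n/\log n)$ for a fixed number $n$ of agents.

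The main question left open is whether these lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone. Our approach would need worst-case knapsack instances whose solutions survive the deletion of almost all goods. A second question is whether the logarithmic gain of Theorem 4 can be obtained in time polynomial in $n$ as well. Our exponent grows rapidly with $n$, and when $n$ is part of the input we obtain only the $O(n)$ loss of Theorem 3.

## References

[1] M. Ajtai. Generating hard instances of lattice problems. STOC, 1996.

[2] S. Barman, A. Khan, S. Shyam, and K. V. N. Sreenivas. Guaranteeing envy-freeness under generalized assignment constraints. arXiv:2305.01339, 2023.

[3] S. Barman and M. Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. arXiv:2407.12461, 2024.

[4] C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 2001.

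[5] Z. Brakerski, N. Stephens-Davidowitz, and V. Vaikuntanathan. On the hardness of average-case k-SUM. RANDOM, 2021.

[6] I. Caragiannis, N. Gravin, and X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. EC, 2019.

[7] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.

[8] M. Feldman, S. Mauras, and T. Ponitka. On optimal tradeoffs between EFX and Nash welfare. arXiv:2302.09633, 2023.

[9] M. Garbea, V. Gkatzelis, and X. Tan. EFx budget-feasible allocations with high Nash welfare. arXiv:2305.02280, 2023.

[10] C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC, 2008.

[11] T. Hu, L. Mei, and G. Zhang. Computing EF1 allocations under budget constraints in polynomial time. arXiv:2611.12740, 2026.

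[12] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 1975.

[13] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 1996.

[14] E. Lim and N. Teh. Computing feasible EF1 allocations under generalized assignment constraints. arXiv:2611.34488, 2026.

[15] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

[16] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.

[17] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. STOC, 2025.

[18] X. Wu, B. Li, and J. Gan. Budget-feasible maximum Nash social welfare is almost envy-free. IJCAI, 2021.

## Appendix: Complete Proofs of Lemmas 1 and 2

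Throughout, $d$ is large. Condition (1) gives $m\ge t\ge d^2$. Since $q\le2m^3$, we have $\ln(1/w)=O(d\log d)$. Also, $w$ is smaller than any inverse polynomial in $d$.

**Proof of Lemma 1.** Suppose that such an algorithm exists. We solve SIS with $m'=m+d$ and $\beta=m^2$, noting that $q\ge d\beta$.

Write the input as $A=(A_1\mid A_2)$, where $A_2$ is $d\times d$. With probability at least $1-1/(q-1)$, the matrix $A_2$ is invertible. In that case $H=A_2^{-1}A_1$ is uniform in $\mathbb Z_q^{d\times m}$. Regard its entries as integers in $\{0,\dots,q-1\}$, with rows indexed from 0. Set
$$y_g=\sum_{\ell=0}^{d-1}H_{\ell g}\,q^\ell,\qquad x_g=1+w(y_g+z_g),$$
where the $z_g$ are independent and uniform among the multiples of $w^3$ in $[0,1)$. These sizes have the required distribution.

Suppose that the algorithm returns a balanced set $S$. Then $\sum_{g\in S}(y_g+z_g)$ is within 4 of a multiple of $q^d$. With $\sigma_\ell=\sum_{g\in S}H_{\ell g}$, there is therefore an integer $b_0$ such that
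$$|b_0|\le m+4\qquad\text{and}\qquad b_0+\sum_{\ell=0}^{d-1}\sigma_\ell q^\ell\equiv0\pmod{q^d}.$$
Reading this congruence digit by digit shows that the carries $b_{\ell+1}=(\sigma_\ell+b_\ell)/q$ are integers for $\ell=0,\dots,d-1$. Since $0\le\sigma_\ell\le m(q-1)$, induction gives $|b_\ell|\le m+4$ for all $\ell$.

Let $b=(b_0,\dots,b_{d-1})$, and let $\mathbf 1_S$ be the indicator vector of $S$. Then $H\mathbf 1_S+b\equiv0\pmod q$, so $u=(\mathbf 1_S,b)$ satisfies $Au\equiv0\pmod q$. This vector is nonzero, and $\|u\|_2^2\le m+d(m+4)^2\le\beta^2$. We succeed with probability $3/5-o(1)$, contradicting Assumption 1. ∎

**Proof of Lemma 2.** For a set $U$ of goods, let $\varphi_U(\theta)=\prod_{g\in U}\cos(\pi\theta x_g)$. We first show that, with probability $1-o(1)$,
$$|\varphi_U(\theta)|\le w^4\quad\text{for all $U$ with $|U|=t$ and all }\theta\in[1/4,\,w^{-3}].\tag{5}$$

Let $\|\cdot\|$ denote the distance to the nearest integer, and let $\xi=t/(200m)$. We may generate $x_g$ by rounding down a uniform real $\tilde x_g\in[1,2)$. For fixed $\theta'\ge1/4$, the number $\theta'\tilde x_g$ is uniform on an interval of length $\theta'$, so
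$$\Pr\big[\|\theta'\tilde x_g\|\le\xi\big]\le\frac{2\xi(\theta'+1)}{\theta'}\le10\xi.$$
With $a=\lceil t/2\rceil$, the probability that this occurs for at least $t/2$ goods is at most
$$\binom ma(10\xi)^a\le(e/10)^a\le e^{-t/2}.$$
There are at most $w^{-4}$ multiples $\theta'$ of $w$ in $[1/4,w^{-3}]$, and $w^{-4}e^{-t/2}=o(1)$. So we may assume that for each of them, fewer than $t/2$ goods have $\|\theta'\tilde x_g\|\le\xi$.

Every $\theta\in[1/4,w^{-3}]$ is within $w$ of such a $\theta'$, and then $|\theta x_g-\theta'\tilde x_g|\le3w\le\xi/2$. Hence at least $t/2$ goods of $U$ have $\|\theta x_g\|\ge\xi/2$. Using $|\cos\pi z|\le e^{-2\|z\|^2}$ and (1),
$$|\varphi_U(\theta)|\le e^{-\xi^2t/4}\le e^{-d^2/160000}\le w^4.$$
This proves (5).

Now assume (5), and let $|T|\ge2t$. Choose $U\subseteq T$ with $|U|=t$, and let $\mu=x(U)/2<t$. Starting from $F=\emptyset$, add goods of $T\setminus U$ to $F$ until
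$$y:=t-2w-\mu-x(F)\le1.$$
This is possible because $x(T\setminus U)\ge t$. Initially $y>-1$, and each size is below 2, so the final value satisfies $|y|\le1$.

Let $R$ be a uniformly random subset of $U$, and let $Z=x(R)-\mu$. Then $\mathbb E[e^{2\pi\mathrm i\theta Z}]=\varphi_U(\theta)$. The function $\Delta(z)=w^{-1}\max\{0,1-|z|/w\}$ has Fourier transform $K(\theta)=\big(\sin(\pi w\theta)/(\pi w\theta)\big)^2$. By Fourier inversion,
$$\mathbb E[\Delta(Z-y)]=\int_{-\infty}^{\infty}K(\theta)\,\varphi_U(\theta)\cos(2\pi\theta y)\,d\theta.$$
We split the integral into three ranges.

- For $|\theta|\le1/4$, all factors are nonnegative, because $x_g<2$ and $|y|\le1$. For $|\theta|\le1/(20t)$, each of $K(\theta)$, $\varphi_U(\theta)$ and $\cos(2\pi\theta y)$ is at least $0.9$; for $\varphi_U$, use $\varphi_U(\theta)\ge1-t(2\pi\theta)^2/2$. This range contributes at least $1/(20t)$.
- For $1/4<|\theta|\le w^{-3}$, the contribution is at most $2w$ in absolute value, by (5) and $K\le1$.
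- For $|\theta|>w^{-3}$, it is at most $2w/\pi^2$ in absolute value, since $K(\theta)\le(\pi w\theta)^{-2}$.

The expectation is therefore at least $1/(20t)-3w>0$, so some $R$ has $|Z-y|<w$. The set $S=R\cup F$ then satisfies $t-3w<x(S)<t-w$. ∎
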